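# The Cost of Meeting m of the n Conditions of a Nonmonotone Variant Variational Inequality on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $\Omega\subset R^n$ is a box, the variant variational inequality

$$Q(u)\in\Omega,\qquad (v-Q(u))^Tu\ge 0,\qquad \forall v\in\Omega,$$

is a system of $n$ scalar conditions. Suppose that no side of $\Omega$ is the whole line, and that $Q$ is a translation plus an unknown $L$-Lipschitz perturbation with components bounded by 1. We ask how many evaluations of $Q$ are needed to meet $m$ of the conditions within $\varepsilon$, when the method may choose which ones. For $L\ge2$, $\varepsilon\le1/2$, $m_0\le m\le n/2$ and $L/\varepsilon\ge(2n/m)^C$, with absolute constants $m_0$ and $C$, the answer is $(L/\varepsilon)^{\Theta(m)}$, even for randomized methods that use derivatives. We also show that, for fixed $\alpha\in(0,1)$ and polynomially large $L$, meeting $n^\alpha$ conditions is PPAD-hard.

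*Key words:* Variational inequality, Partial solution, Evaluation complexity, Brouwer fixed point.

## 1. Introduction

Given a closed convex set $\Omega\subset R^n$ and a mapping $Q:R^n\to R^n$, the variant (or inverse) variational inequality asks for a vector $u$ with

$$Q(u)\in\Omega,\qquad (v-Q(u))^Tu\ge0,\qquad\forall v\in\Omega.\tag{1}$$

Its solutions are the zeros of the residue

$$r(u)=Q(u)-P_\Omega[Q(u)-u],$$

where $P_\Omega$ is the projection on $\Omega$. He [9] carried Goldstein's method [7] over to (1), proved linear convergence for Lipschitz and strongly monotone $Q$, and warned that these assumptions are restrictive. His method uses only values of $Q$. This matters when $u$ is a vector of prices or tolls and the response $Q(u)$ can only be observed [10].

If $\Omega$ is a box, (1) consists of the $n$ conditions $r_i(u)=0$. Without monotonicity, meeting all of them is as hard as computing a Brouwer fixed point. That takes exponentially many evaluations, by the theorem of Hirsch, Papadimitriou and Vavasis [11]; see [4] for matching bounds and [2,5] for randomized methods. The natural fallback is to meet as many conditions as the budget allows.

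Two earlier results bear on this fallback. Rubinstein's construction [16] shows that meeting $(1-\delta_0)n$ conditions is exponentially hard for a small constant $\delta_0$; see [1] for its use with variational inequalities. Gao, Roghani, Rubinstein and Saberi [6] showed that finding even three adjacent labels in Sperner's lemma is PPAD-hard, with a mesh that is exponentially fine in the dimension. We know of no earlier bound that grows exponentially in $m$ when $m$ is a small fraction of $n$.

In this paper we show that, under the restrictions given in the abstract, meeting $m$ conditions costs $(L/\varepsilon)^{\Theta(m)}$ evaluations. Thus, up to a constant factor in the exponent, no method improves on freezing all but $2m$ variables and searching a grid. The lower bound extends to every $L>1$ if $\varepsilon$ is small enough, while He's method meets all the conditions quickly for $L<1$.

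We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $t_+=\max(t,0)$ and $\mathbb N=\{0,1,\dots\}$. The letters $C,c$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

## 2. Motivation and the Method

From now on $\Omega$ is a product of nonempty closed intervals, none equal to $R$. We consider the class

$$Q(u)=u-q+h(u),\qquad\|h(u)\|_\infty\le1,\qquad\|h(u)-h(u')\|\le L\|u-u'\|,\tag{2}$$

where $q$ is known and $h$ is unknown. For $0<\varepsilon<1$, we say that $u$ *meets condition $i$* if $|r_i(u)|<\varepsilon$. Put

$$T(u):=u-r(u)=-(I-P_\Omega)(h(u)-q),\qquad u^0:=-(I-P_\Omega)(-q).$$

The mapping $I-P_\Omega$ is nonexpansive in each coordinate. Hence $T$ is $L$-Lipschitz and takes its values in the cube $u^0+[-1,1]^n$, so (1) has a solution by Brouwer's theorem. With unit parameter, He's method is $u^{k+1}=T(u^k)$, and for $L<1$ it gives $\|r(u^k)\|\le L^k\sqrt n$. For arbitrary $L$ and $m\le n/2$ we have the following.

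**Grid method**

> Let $G=\lceil2(L+1)/\varepsilon\rceil$ and divide the cube $u^0+([-1,1]^{2m}\times\{0\})$ into $G^{2m}$ equal cubes.
>
> Evaluate $r$ at their centers and return one that meets the most conditions.

By Brouwer's theorem in $2m$ variables, $r_1,\dots,r_{2m}$ have a common zero in this cube. Since $r$ is $(L+1)$-Lipschitz, the nearest center satisfies $\sum_{i\le2m}r_i^2\le m\varepsilon^2/2$. It therefore meets at least $m$ conditions.

**Remark.** A lower bound exponential in $m$ needs some relation between $L/\varepsilon$ and $n/m$. Along $u^0+t\mathbf1$, $|t|\le2$, each $r_i$ passes from $r_i\le-1$ to $r_i\ge1$. If $E_i$ is the set of $t$ at which condition $i$ is met, then

$$(2\varepsilon n)^2\le\Big(\sum_i\int_{E_i}|r_i'|\,dt\Big)^2\le4n(L+1)^2\sum_i|E_i|.$$

So when $(L+1)/\varepsilon\le\sqrt{n/(8m)}$, a random $t$ meets at least $2m$ conditions on average, and $O(n/m)$ trials suffice with probability $1/2$.

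Our hard instances come from roundings. A *rounding* is a continuous map $\Phi:[0,1]^n\to[0,1]^n$ with $\Phi_i(w)=w_i$ whenever $w_i\in\{0,1\}$. Let

$$\operatorname{fr}(w):=\#\{i:0<w_i<1\}.$$

Every rounding is onto. We shall nevertheless construct Lipschitz roundings for which it is hard to find any $w$ with $\operatorname{fr}(\Phi(w))\ge m$.

Rounding each coordinate at a fixed threshold fails, because bisection finds the thresholds. We therefore use many threshold vectors and move away from those that $w$ matches. The difficulty is that $w$ can match about $n/m$ of them at once, on different sets of coordinates. Lemma 2 below moves away from all of them together.

Hiding a solution at the end of a long path is the idea of [11], and encoding the path by an error-correcting code is that of [16]. Lemma 1 is a sparse form of the Lipschitz maps without approximate fixed points in [3,13]. Lemma 2 uses the multiplicativity of the Hellinger affinity [12]. We expose random data one step at a time, as in [14].

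## 3. Some Lemmas

Let $\Delta$ be the set of finitely supported probability vectors on $\mathbb N$, with vertices $e_0,e_1,\dots$. Let $\theta=\sqrt{1-24^{-2}}$.

**Lemma 1.** *There is a map $\pi:\Delta\to\Delta$ such that*

(a) $\|\pi(a)-\pi(a')\|_1\le C\|a-a'\|_1$;

(b) *$\pi(a)$ has at most three nonzero entries, and it is supported in $[0,k+2]$ if $a$ is supported in $[0,k]$;*

(c) $\sum_k\sqrt{a_k\pi_k(a)}\le\theta$.

*Proof.* Let $\gamma$ be the piecewise linear path with $\gamma(k)=e_k$, and put $\gamma(t)=e_0$ for $t<0$. Let $d=1-\max_k(a_k+a_{k+1})$. If $d\le1/4$, let $k$ attain the maximum and put

$$t=\frac{\sum_jj\,(a_j-1/4)_+}{\sum_j(a_j-1/4)_+}.$$

Only $j=k,k+1$ contribute, so $t\in[k,k+1]$. The denominator is at least $1/4$. Define

$$\pi(a)=\begin{cases}\gamma(t+2),&d\le1/12,\\ \gamma(t+6-48d),&1/12\le d\le1/6,\\ (3-12d)\gamma(t-2)+(12d-2)e_0,&1/6\le d\le1/4,\\ e_0,&d\ge1/4.\end{cases}$$

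The formulas agree where they overlap. They are $C$-Lipschitz on each set $\{a_k+a_{k+1}\ge3/4\}$, and $\pi$ is constant elsewhere. Dividing a segment into finitely many pieces gives (a). Property (b) holds because $t$ does not exceed the largest index in the support of $a$.

We claim that $\|\pi(a)-a\|_1\ge1/12$. In the first case, and in the third case with $t>3$, the vector $\pi(a)$ vanishes at $k$ and $k+1$, so the distance is at least $3/4$. In all other cases $d\ge1/12$ and $\pi(a)$ lies on $\gamma$. It is then supported on two consecutive indices, so the distance is at least $d$.

If $H$ is the sum in (c), the Cauchy–Schwarz inequality gives $\|\pi(a)-a\|_1^2\le(2-2H)(2+2H)$. Hence $H\le\theta$. ∎

**Lemma 2.** *Let $R\ge1$ be an integer. To each finitely supported vector $a\ge0$ on $\mathbb N^R$ one can assign a probability vector $\Pi(a)$ on $\mathbb N^R$ such that*

(a) $\|\Pi(a)-\Pi(a')\|_1\le C^R\|a-a'\|_1$;

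(b) *$\Pi(a)$ has at most $3^R$ nonzero entries, and it is supported in $[0,k+2]^R$ if $a$ is supported in $[0,k]^R$;*

(c) *if $\|a\|_1\le1$, then $\sum_v\min(a_v,\Pi_v(a))\le C\theta^R$.*

*Proof.* For a string $x\in\mathbb N^j$, $j\le R$, let $a(x)$ be the sum of $a_v$ over the $v$ that begin with $x$. For $j<R$, normalize $(a(xk))_{k\in\mathbb N}+9^{-R}e_0$ to a vector $\hat a^x\in\Delta$. Define

$$p(\emptyset)=1,\qquad p(xk)=p(x)\pi_k(\hat a^x),\qquad\Pi_v(a)=p(v).$$

The map $a\mapsto\hat a^x$ has Lipschitz constant at most $2\cdot9^R$. So each of the $R$ levels adds at most $C9^R\|a-a'\|_1$ to the distance in (a), which proves (a). Property (b) follows from Lemma 1(b).

Put $H_j=\sum_{x\in\mathbb N^j}\sqrt{a(x)p(x)}$. By Lemma 1(c), and because at most $3^R$ of the $p(x)$ at each level are nonzero,

$$H_{j+1}\le\theta\sum_{x\in\mathbb N^j}\sqrt{(a(x)+9^{-R})p(x)}\le\theta\,(H_j+3^{-R/2}).$$

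If $\|a\|_1\le1$, then $H_0\le1$ and so $H_R\le C\theta^R$. This gives (c), since $\min(y,z)\le\sqrt{yz}$. ∎

We next define a rounding $\phi$, called a *stage*. Fix $m\le n$. The data of a stage are integers $R,A,M\ge1$, a number $s\ge m$ with $\mu:=4^{-R}s\ge1$, a finite set $V\subset\mathbb N^R$, and words $\xi_v\in\{1,\dots,A\}^n$ for $v\in\mathbb N^R$.

Choose disjoint closed intervals $I_1,\dots,I_A\subset[1/3,2/3]$ of length $1/(6A)$. Let $f_k$ rise linearly from 0 to 1 across the middle third of $I_k$ and be constant on either side. Let $\psi_k$ equal 1 on this middle third, vanish outside $I_k$, and be linear in between. These functions are $CA$-Lipschitz.

For $w\in[0,1]^n$ put

$$U_i=\frac1s\sum_{j\le i}\min\{3w_j,\,3(1-w_j),\,1\}.$$

Call $i$ *live* if $w_i\in[1/3,2/3]$ and $U_i\le2$. There are at most $2s$ live indices, and their values $U_i$ are at least $1/s$ apart. The agreement of $w$ with $\xi_v$, and its continuous version, are

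$$X_v=\#\{i\text{ live}:w_i\in I_{\xi_{v,i}}\},\qquad\omega_v=\sum_i\psi_{\xi_{v,i}}(w_i)\min\{1,(2-U_i)_+\}\le X_v.$$

Define

$$a_v=\frac{(\omega_v-\mu)_+}{Ms}\quad(v\in V),\qquad a_v=0\quad(v\notin V).\tag{3}$$

Cut $[0,1)$ into consecutive half-open intervals $J_v$ of lengths $\Pi_v(a)$, in lexicographic order. Put $k_i(t)=\xi_{v,i}$ for $t\in J_v$, and $k_i(t)=1$ for $t\ge1$. Finally, let

$$\phi_i(w)=4^R\int_{U_i}^{U_i+4^{-R}}f_{k_i(t)}(w_i)\,dt.\tag{4}$$

This is a rounding, with $\phi_i=0$ for $w_i\le1/3$ and $\phi_i=1$ for $w_i\ge2/3$. We call the stage *admissible* if

$$\sum_{v\in V:\ X_v>\mu}X_v\le Ms\qquad\text{for every }w.\tag{5}$$

We shall use the norms $|x|_i:=|x_i|+\|x\|_1/m$.

**Lemma 3.** *An admissible stage has the following properties.*

(a) *$|\phi(w)-\phi(w')|_i\le C^RA\,|w-w'|_i$ for all $w,w'$ and $i$.*

(b) *If $\operatorname{fr}(w)\le s$ and $\Pi(a)$ is supported in $V$, then $\operatorname{fr}(\phi(w))\le C_1M\theta^Rs$.*

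*Proof.* (a) Let $\delta=\|w-w'\|_1$. Each $U_i$ changes by at most $3\delta/s$. At most $4s$ indices are live at $w$ or $w'$, so each $\omega_v$ changes by at most $CA\delta$. By (5), at most $2M4^R$ entries of $a$ are nonzero at $w$ or $w'$. Hence

$$\|a-a'\|_1\le C4^RA\delta/s,\qquad\|\Pi(a)-\Pi(a')\|_1\le C^RA\delta/s.$$

The endpoints of each $J_v$ move by at most the latter amount. At most $3^R$ of these intervals are nonempty, so $k_i(\cdot)$ changes on a set of measure at most $C^RA\delta/s$. It follows from (4) that

$$|\phi_i(w)-\phi_i(w')|\le CA|w_i-w_i'|+C^RA\delta/s.$$

If $i$ is live at neither point, the second term can be omitted, since $\phi_i$ is then given by $f_1$ at both points. Summing over $i$ gives $\|\phi(w)-\phi(w')\|_1\le C^RA\delta$. As $s\ge m$, these two estimates prove (a).

(b) Here all $U_i\le1$, and only live indices can have $0<\phi_i<1$. At most $3^R(\mu+1)$ live indices have an interval of integration that contains the right endpoint of a nonempty $J_v$.

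For every other live index, the interval of integration lies in a single $J_v$, and $\phi_i=f_{\xi_{v,i}}(w_i)$. A given $v$ receives at most $s\Pi_v$ such indices, because their values $U_i$ lie in an interval of length $\Pi_v-4^{-R}\le\Pi_v-1/s$. At most $\omega_v\le\mu+Msa_v$ of them have $0<\phi_i<1$. By (5), $\|a\|_1\le1$. Lemma 2 now gives

$$\operatorname{fr}(\phi(w))\le3^R(2\mu+1)+Ms\sum_v\min(a_v,\Pi_v)\le C_1M\theta^Rs.\qquad∎$$

**Lemma 4.** *Let $B\ge3n/m$ and assume that*

$$A\ge36\cdot16^R,\qquad AB\le A^{M/16},\qquad|V|\le A^{\mu/4}.\tag{6}$$

*Choose all letters $\xi_{v,i}$ independently and uniformly. Then each of the following events has probability at most $A^{-\mu/4}$:*

(a) *for a given $w$, some $v\in V$ has $X_v>\mu$;*

(b) *the stage is not admissible.*

*Proof.* For fixed $w$ the $X_v$ are independent. For an integer $k>\mu$,

$$\Pr(X_v\ge k)\le\Big(\frac{2es}{kA}\Big)^k\le A^{-k/2}.$$

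A union bound gives (a).

Let $Y_v=X_v$ if $X_v>\mu$, and $Y_v=0$ otherwise. Then

$$E\,A^{Y_v/4}\le1+\sum_{k>\mu}A^{-k/4}\le1+2A^{-\mu/4}.$$

Therefore $\Pr(\sum_{v\in V}Y_v>Ms)\le e^2A^{-Ms/4}$.

The $X_v$ depend on $w$ only through a choice of at most $2s$ positions and a letter at each. The number of such choices is at most

$$A^{2s}\sum_{k\le2s}\binom nk\le A^{2s}(n/m)^{2s}(1+m/n)^n\le(AB)^{2s}\le A^{Ms/8}.$$

Since (6) implies $M\ge16$, the probability in (b) is at most $e^2A^{-Ms/8}\le A^{-\mu/4}$. ∎

## 4. Complexity

**Definition 1.** A *method with $N$ evaluations* chooses at most $N$ points adaptively, possibly at random, and then returns a point. At each chosen point it is told the germ of the unknown mapping, hence its value and all its derivatives or generalized derivatives. It *solves* a task on a class if it succeeds with probability at least $1/2$ on each member of the class.

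**Theorem 1.** *There are absolute constants $m_0,C_0\ge2$ and $c_0>0$ with the following property. Let $m_0\le m\le n$ and $\kappa\ge(2n/m)^{C_0}$. Consider the roundings $\Phi$ that are $\kappa$-Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_\infty$. On this class, finding $w$ with $\operatorname{fr}(\Phi(w))\ge m$ requires more than $\kappa^{c_0m}$ evaluations.*

*Proof.* We compose several random stages.

*Parameters.* Let $B\ge3n/m$, to be fixed below. For $j\ge0$ put $s_j=(j+1)!\,m/2$, and let $J\ge1$ be the first index with $s_J\ge n$. Then $J!<2n/m$, so $(J+1)!\le2(J!)^2\le B^2$.

For $j\ge1$ put $M_j=32j^2$, and let $R_j$ be the least positive integer with

$$C_1M_j\theta^{R_j}\le\frac1{j+1}.\tag{7}$$

Thus $R_j\le C_2\log(j+1)$, where $C_2\ge1$. Put

$$A_j=\lceil36\cdot16^{R_j}B^{1/j^2}\rceil,\qquad\mu_j=4^{-R_j}s_j.$$

A factorial dominates every power, so $\mu_j\ge c_1m(j+1)^3$ for all $j\ge1$. With $D=B^{c_1m/4}$ we get

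$$A_j^{\mu_j/4}\ge D^{j+1}.\tag{8}$$

Take $m_0$ so large that $\mu_j\ge1$ and $D^{1/(2C_2)}\ge3$. Let $N\le D^{1/(2C_2)}$ and define

$$V_{j,t}=\{0,\dots,2t-2\}^{R_j},\qquad V_j=V_{j,N+2}.$$

Then $2N+3\le D^{1/C_2}$ and $|V_j|\le D^{j+1}$. Also $A_j^{M_j/16}=A_j^{2j^2}\ge A_jB$. Hence (6) holds for each $j$.

Let $\phi^j$ be the stage with data $R_j,A_j,M_j,s_j,V_j$ and independent random words, and put

$$\Phi=\phi^1\circ\phi^2\circ\dots\circ\phi^J.$$

*The Lipschitz constant.* Suppose that all stages are admissible. By Lemma 3(a), the Lipschitz constant of $\Phi$ in each norm $|\cdot|_i$ is at most

$$\Lambda=\prod_jC^{R_j}A_j\le((J+1)!)^CB^{\sum_j1/j^2}\le B^C.$$

Thus $|\Phi_i(w)-\Phi_i(w')|\le\Lambda(|w_i-w_i'|+\|w-w'\|_1/m)$. In every $\ell_p$ norm the constant is therefore at most $\Lambda(1+n/m)\le B^{C_3}$, with $C_3\ge1$. We now fix $B=\kappa^{1/C_3}$ and $C_0=2C_3$, which ensures $B\ge3n/m$.

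*What a method can see.* Take a method with $N$ evaluations and fix its random choices. Regard the returned point as query $N+1$. Let $\Phi^{[t]}$ be obtained from $\Phi$ by replacing each $V_j$ by $V_{j,t}$ in (3). By Lemma 2(b), stage $j$ of $\Phi^{[t]}$ depends only on its words with indices in $V_{j,t+1}$.

Consider the auxiliary run in which query $t$ is answered by $\Phi^{[t]}$. Let $w^{j,t}$ be the input of stage $j$ at that query. It is determined by the earlier answers and by the stages $J,\dots,j+1$. It is therefore independent of the words of stage $j$ with indices outside $V_{j,t}$.

By Lemma 4 and (8), outside an event of probability at most

$$(N+2)\sum_{j\ge1}D^{-j-1}\le2/D\le1/4,$$

all stages are admissible and

$$X_v(w^{j,t})\le\mu_j\qquad\text{for all }j,\quad t\le N+1,\quad v\in V_j\setminus V_{j,t}.\tag{9}$$

Assume that this is so. Each $X_v$ counts closed conditions, so (9) also holds near $w^{j,t}$. There the omitted entries of (3) vanish. Hence $\Phi$ and $\Phi^{[t]}$ agree, stage by stage, near query $t$. By induction on $t$, the auxiliary run is the true run.

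At $w^{j,t}$ the vector $\Pi(a)$ is supported in $V_{j,t+1}\subset V_j$. By Lemma 3(b) and (7), if $\operatorname{fr}(w^{j,t})\le s_j$, then the output of stage $j$ has at most $s_{j-1}$ fractional coordinates. Starting from $n\le s_J$, we obtain $\operatorname{fr}(\Phi(w))\le s_0<m$ at every query, including the returned point.

So the method succeeds on the random $\Phi$ with probability at most $1/4$. This remains true after averaging over its own random choices. But $\Phi$ belongs to the class with probability at least $3/4$, so a method that solves the task would succeed with probability at least $3/8$. Since $D^{1/(2C_2)}=\kappa^{c_0m}$ with $c_0=c_1/(8C_2C_3)$, the theorem follows. ∎

**Definition 2.** Let $N^*=N^*(\Omega,m,L,\varepsilon)$ be the least $N$ for which some method with $N$ evaluations solves, on the class (2), the task of meeting at least $m$ conditions.

**Theorem 2.** *Let $L>1$, $0<\varepsilon<1$, $m_0\le m\le n$, and*

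$$\kappa:=\frac{(L-1)(1-\varepsilon)}{\varepsilon}\ge\Big(\frac{2n}m\Big)^{C_0}.\tag{10}$$

*Then $N^*>\kappa^{c_0m}$. If also $m\le n/2$, then $N^*\le\lceil2(L+1)/\varepsilon\rceil^{2m}$.*

*Proof.* The upper bound is given by the grid method.

For the lower bound, we may change the signs of coordinates and translate $\Omega$ together with $Q$. So assume that every side of $\Omega$ has left endpoint 0, and take $q=\mathbf1$. Then $h(u)-q\le0$, its projection on $\Omega$ is 0, and $r=Q$.

Let $\rho=1-\varepsilon$ and $y=u-\mathbf1$. Let $p$ be the projection of $y$ on $[-\rho,\rho]^n$, and put $w=(p+\rho\mathbf1)/(2\rho)$. For $\Phi$ as in Theorem 1, define

$$h(u)=\varepsilon(2\Phi(w)-\mathbf1)-p.\tag{11}$$

Then $\|h\|_\infty\le1$, and $h$ has Lipschitz constant at most $1+\varepsilon\kappa/\rho=L$. Moreover,

$$r_i(u)=Q_i(u)=(y_i-p_i)+\varepsilon(2\Phi_i(w)-1).$$

If the first term is nonzero, then $w_i\in\{0,1\}$ and the two terms have the same sign. Hence $|r_i(u)|<\varepsilon$ implies $0<\Phi_i(w)<1$. An evaluation of $Q$ is simulated by one evaluation of $\Phi$, so Theorem 1 applies. ∎

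Theorem 2 has the following direct consequences.

**Corollary 1.** *For the class (2):*

i) *If $L\ge2$, $\varepsilon\le1/2$, $m_0\le m\le n/2$ and $L/\varepsilon\ge(2n/m)^{C_0+1}$, then $N^*=(L/\varepsilon)^{\Theta(m)}$.*

ii) *Fix $\delta\in(0,1]$. For every $L>1$ there is an $\varepsilon>0$, and for every $\varepsilon\in(0,1)$ there is an $L$, such that meeting $\delta n$ conditions requires $2^{\Omega(n)}$ evaluations.*

iii) *If $\kappa\ge n^{C_0}$ and $k\ge1$, a method with $n^k$ evaluations can guarantee only $O(k)$ of the $n$ conditions.*

**Remark.** In contrast to the classical variational inequality, feasibility in (1) already involves the unknown mapping. The proof shows that it is hard to make $m$ of the numbers $|Q_i(u)|$ smaller than $\varepsilon$. So for $\Omega=[-\varepsilon/2,\varepsilon/2]^n$, the lower bound holds even for satisfying $m$ of the $n$ constraints in $Q(u)\in\Omega$.

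## 5. Two Applications

The first application concerns simplicial methods. Triangulate the simplex $\{x\in R^n:x\ge0,\ \sum_i x_i=1\}$ in the standard way, with vertices in $K^{-1}\mathbb Z^n$ and cells of $\ell_\infty$ diameter $1/K$. A Sperner labeling gives each vertex $x$ a label $i$ with $x_i>0$.

**Corollary 2.** *Let $m_0\le m<n$ and $K\ge n^{2C_0+6}$. The randomized number of label queries needed to find a cell with at least $m+1$ different labels is $K^{\Theta(m)}$.*

*Proof.* By Sperner's lemma, it suffices to query the at most $(K+1)^m$ vertices of one $m$-dimensional face.

For the lower bound, apply Theorem 1 with $\kappa=K/(3n)\ge\sqrt K$. Put $w_i(x)=\min(1,nx_i)$, and label $x$ by the least $i$ with $\Phi_i(w(x))\ge1/2$. Some $w_i(x)$ equals 1, and $x_i=0$ implies $\Phi_i=0$, so this is a Sperner labeling.

Suppose that a cell has at least $m+1$ labels, and let $i$ be any of them except the largest. Then $\Phi_i\ge1/2$ at a vertex labeled $i$, and $\Phi_i<1/2$ at a vertex with the largest label. Since $\Phi_i$ varies by at most $1/3$ over the cell, it lies in $(0,1)$ throughout. Any vertex $x$ of the cell therefore has $\operatorname{fr}(\Phi(w(x)))\ge m$. ∎

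The second application concerns mappings that are given by a program. In the problem End-of-Line, circuits compute successors and predecessors in a directed graph on $\{0,1\}^k$ with in- and out-degrees at most one, loops being allowed. The vertex 0 has no predecessor. One must find a vertex without a successor, or another vertex without a predecessor. This problem is complete for the class PPAD [15].

**Theorem 3.** *Fix a rational $\alpha\in(0,1)$. Let $\Omega=R^n_+$, $\varepsilon=1/2$ and $L=n^{C/\alpha}$. Given a program that evaluates a mapping (2) exactly at rational points in polynomial time, it is PPAD-hard to find a rational point that meets $m=\lceil n^\alpha\rceil$ conditions.*

*Proof.* Take an instance of End-of-Line and replace each vertex by a chain of 16 vertices. Let $W=\{0,1\}^k$ be the new vertex set. We may assume that $k$ is large.

*The path.* Repeat the construction of Lemma 1 with $W$ in place of $\mathbb N$. The maximum defining $d$ is now over edges, and $t$ is a point of a maximizing edge. The point $\gamma(t+x)$ is obtained by moving $x$ units along the graph, stopping at its ends. The Lipschitz bound and the bound of three nonzero entries are unchanged.

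The proof of Lemma 1(c) is also unchanged on the component of 0, away from its last vertex. On any other component, away from its ends, all of $\gamma(t+2)$, $\gamma(t-2)$ and $e_0$ vanish on the maximizing edge, so the proof applies there too. Thus (c) can fail only if $d\le1/4$ and the maximizing edge is within three steps of a solution.

Consequently, with $V=W^R$, Lemma 3(a) holds. Lemma 3(b) holds unless one of the calls to $\pi$ at strings with $p(x)>0$ reveals a solution. There are at most $3^R$ such calls.

*The stages.* Put $n=k^{\lceil4/\alpha\rceil}$, $R=\lfloor(\alpha/4)\log_4n\rfloor$ and $M=4$. Let $A$ be a prime in $[n,2n]$. Choose an integer $\tau\ge2$ with $n^{c\alpha}\le\tau\le(4C_1\theta^R)^{-1}$, and put $s_j=\tau^jm/2$. Then $s_J\ge n$ for some $J=O(1/\alpha)$.

In each stage $j=1,\dots,J$, read $v\in W^R$ as the $\ell=kR$ coefficients of a polynomial over the field with $A$ elements. Let $\xi_v$ be its values at $1,\dots,n$. Distinct words agree in fewer than $\ell$ places, and for $s=s_j$,

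$$\ell\le n^{\alpha/2}/4\le s/(4\cdot16^R).$$

By inclusion–exclusion on the live indices, any $b\le4^{R+1}$ words satisfy

$$\sum X_v\le2s+b^2\ell/2\le4s.$$

Since $4^{R+1}\mu=4s$, fewer than $4^{R+1}$ words have $X_v>\mu$. The same inequality then gives (5), so all stages are admissible.

*Evaluation.* We use the theorem of Guruswami and Sudan [8]: given values at $b$ distinct points of a finite field, all polynomials of degree less than $\ell$ that match more than $\sqrt{b\ell}$ of them can be listed in time polynomial in $b$ and the field size. Since $\mu>\sqrt{2s\ell}$, this finds all nonzero entries of (3). Each stage can therefore be evaluated exactly in polynomial time. The number of stages is bounded, so the same holds for their composition $\Phi$.

As in Theorem 1, $\Phi$ is $n^{O(1/\alpha)}$-Lipschitz. Define $h$ by (11). A point that meets $m$ conditions gives $\operatorname{fr}(\Phi(w))\ge m>s_0$. Hence the conclusion of Lemma 3(b) fails at some stage, and evaluating $\Phi(w)$ reveals a solution of End-of-Line. ∎

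**Concluding remark.** For $L<1$, the class (2) is strongly monotone and He's method meets all $n$ conditions at a linear rate. For every $L>1$, meeting even one percent of them within a suitable fixed tolerance takes exponentially many evaluations. These are worst-case results, and the constants obtained are poor. We have not determined the best constant in the exponent, nor the cost for $m<m_0$.
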